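# The Price of Tractability: Optimal Efficient Denoising with Submodular Penalties

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Lovász extension turns a symmetric submodular function into a convex constraint onto which one can project in polynomial time. Total variation is the best-known example. We ask whether a signal in such a set can also be estimated efficiently at the minimax rate, from an observation with standard Gaussian noise. We show that it cannot, and we determine the loss. Over the penalties on $n$ coordinates whose minimax risk is at most $R$, the best worst-case risk attainable with polynomially many oracle calls is $\Theta(\sqrt{nR})$, and least squares attains it. With $e^q$ calls the best risk is $\min\{\sqrt{nR},\,nR/q\}$, up to a factor $O(\log^2(en/q))$. For penalties given by explicit circuits, a gap of order $n^{1/3}/\log^3 n$ remains under the randomized exponential time hypothesis. These results give a negative answer to Neykov's question of whether a computationally feasible scheme attains the minimax rate under every convex constraint.

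## 1 Introduction

Prior knowledge about a signal is often combinatorial: its level sets should have short boundaries, or should respect a grouping of the coordinates. When the cost of a level set is submodular, the Lovász extension [1] converts this knowledge into a convex constraint, and constrained least squares becomes tractable [2], [3]. For total variation on grids, this approach is minimax optimal up to logarithmic factors [4], [5]. In this paper we determine how close a tractable estimator can come to the minimax risk for general symmetric submodular penalties.

The question is part of a broader one. Least squares over a convex set can be far from minimax [6], [7]. Prasadan and Neykov [8, Corollary 2.12 and Remark 2.13] bound its risk by $\sqrt{nR}$ up to logarithmic factors, where $n$ is the dimension and $R$ the minimax risk, and they show that some sets attain this bound. Their lower bound concerns one estimator. Neykov [9] characterizes the minimax risk of every convex set using an intractable estimator, and asks whether a computationally feasible scheme can attain it in general. Near-optimal efficient estimators are known for certain type-2 bodies [10].

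Gaps between statistical and computational rates have mostly been studied for parameter sets over which optimization is itself hard. The tradeoffs in [11] compare convex relaxations of such sets. The lower bounds in [12] assume that planted clique is hard on average, and those in [13] use a worst-case assumption but require a sparse output. In our problem the parameter set is convex, exact least squares is tractable, and the output is unrestricted.

We obtain three results.

1. With polynomially many oracle calls, the optimal worst-case risk is $\Theta(\sqrt{nR})$ (Corollary 1). This is part of a tradeoff that extends to exponentially many calls (Proposition 5).
2. There are penalties for which $3/\varepsilon$ observations suffice for risk $\varepsilon$, while an estimator making $e^{cn}$ calls needs $\Omega(n/\varepsilon)$ observations. Up to a constant, this is as many as the sample mean needs (Corollary 2).
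3. A polynomial gap persists without oracles, under a worst-case complexity assumption (Proposition 6).

Hiding a random direction is the classical way to prove oracle lower bounds for the diameter of a convex body [14]. Hiding a random set in a truncated cardinality function is due to Goemans et al. [15] and Svitkina and Fleischer [16]. Estimation adds two requirements: the algorithm sees a noisy copy of the hidden set, and the whole constraint set must have small minimax risk. We meet both by planting one cut at all scales of cardinality simultaneously. To remove the oracle we use list decoding, an idea of Dobzinski and Vondrák [17], together with a change of measure that supplies the data.

Section 2 defines the problem. Section 3 analyzes least squares and an estimator that trades oracle calls for risk. Section 4 constructs the planted penalties and proves the oracle lower bound, and Section 5 treats explicit circuits.

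## 2 Submodular Penalties

We observe $Y=\theta+\xi$, where $\xi\sim N(0,I_n)$ and $\theta$ lies in a closed convex set $K\subseteq\mathbb R^n$. Other noise levels reduce to this one by scaling. The minimax risk is

$$R(K)=\inf_{\hat\theta}\sup_{\theta\in K}\mathbb E\|\hat\theta(Y)-\theta\|^2 .$$

We write $\Pi_K$ for the Euclidean projection, so the least squares estimator is $\Pi_K(Y)$. The closed ball is $B(x,\rho)$. A set is $\varepsilon$-separated if its points are at pairwise distance at least $\varepsilon$. Logarithms are natural. The letters $c,C$ denote positive universal constants, which keep their values only when numbered.

For every event $E$, the Cauchy–Schwarz inequality applied to the likelihood ratio gives

$$N(x,s^2I)(E)\ \ge\ e^{-\|\theta-x\|^2/s^2}\,\big(N(\theta,s^2I)(E)\big)^2 . \tag{1}$$

This remains true if $E$ also depends on independent random coins.

### 2.1 Set functions and the Lovász extension

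Let $V=\{1,\dots,n\}$.

**Definition 1.** A function $F:2^V\to\mathbb R$ is *submodular* if $F(S)+F(T)\ge F(S\cup T)+F(S\cap T)$ for all $S,T$. We call it a *penalty* if, in addition, $F(\emptyset)=0$ and $F(S)=F(V\setminus S)$ for all $S$.

**Definition 2.** The *Lovász extension* and the *Lovász ball* of a penalty $F$ are

$$f(\theta)=\int_{-\infty}^{\infty}F(\{i:\theta_i>u\})\,du,\qquad K_F=\{\theta: f(\theta)\le 1\}.$$

Other radii are obtained by rescaling $F$. If $F$ is the cut function of a graph, then $f$ is total variation.

For a permutation $\pi$, define $g^\pi\in\mathbb R^n$ by

$$g^\pi_{\pi_j}=F(\{\pi_1,\dots,\pi_j\})-F(\{\pi_1,\dots,\pi_{j-1}\}).$$

We use the classical formula [1], [3, Section 3]

$$f(\theta)=\max_\pi\,\langle g^\pi,\theta\rangle , \tag{2}$$

in which every $\pi$ that sorts $\theta$ in decreasing order attains the maximum. In particular $K_F$ is a polyhedron with an efficient separation oracle. The ellipsoid method therefore computes $\Pi_{K_F}$ to any accuracy in polynomial time [18].

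### 2.2 Oracle estimators

**Definition 3.** A *$Q$-call estimator* is a randomized procedure that receives $Y$ and makes at most $Q$ adaptive calls. Each call returns either a value $F(S)$ or a projection $\Pi_{K_F}(w)$, for a set $S$ or a vector $w$ of its choice. Computation between calls is unrestricted. We put

$$\mathcal R(n,R,Q)=\inf_{Q\text{-call }\hat\theta}\ \ \sup_{F:\,R(K_F)\le R}\ \ \sup_{\theta\in K_F}\ \mathbb E\|\hat\theta-\theta\|^2 ,$$

where $F$ ranges over penalties on $V$ and the estimator may depend on $n$, $R$ and $Q$.

Counting a projection as one call only strengthens our lower bounds. The next lemma shows that such a call depends on few values of $F$.

**Lemma 1.** *For every penalty $F$ and every $w\in\mathbb R^n$ there is a family of at most $n^2$ sets such that every penalty $F'$ agreeing with $F$ on this family satisfies $\Pi_{K_{F'}}(w)=\Pi_{K_F}(w)$.*

*Proof.* If $w\in K_F$, take the prefixes of a permutation that sorts $w$. They determine $f(w)$.

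Otherwise let $x=\Pi_{K_F}(w)$. Since $f(0)<1$, the point $x$ is characterized by $f(x)=1$ and $w-x=\lambda g$ for some $\lambda\ge0$ and $g\in\partial f(x)$. A permutation that sorts a point sufficiently close to $x$ also sorts $x$. By (2), $\partial f(x)$ is therefore the convex hull of the $g^\pi$ for which $\pi$ sorts $x$.

These vectors have coordinate sum zero, so by Carathéodory's theorem $g$ is a convex combination of at most $n$ of them. Take all prefixes of the corresponding permutations. If $F'$ agrees with $F$ on these sets, its extension $f'$ satisfies $f'(x)=1$ and $g\in\partial f'(x)$. Hence $x=\Pi_{K_{F'}}(w)$. ∎

## 3 Estimation by Projections

In this section $K$ is any nonempty closed convex set with $R(K)\le R$, where $1\le R\le n$. We set $\Gamma=258R$.

### 3.1 Least squares

We begin with the standard relation between minimax risk and local packing [9], [19].

**Lemma 2.** *Let $x\in K$ and $\varepsilon\ge4\sqrt R$. Every $\varepsilon$-separated subset of $K\cap B(x,4\varepsilon)$ has at most $e^\Gamma$ points. Consequently $K\cap B(x,4\varepsilon)$ is covered by at most $e^\Gamma$ balls of radius $\varepsilon$ centered in it.*

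*Proof.* By contracting the subset towards $x$, we may assume $\varepsilon=4\sqrt R$. Draw $\theta$ uniformly from it. The mutual information between $\theta$ and $Y$ is at most $\max\|\theta-x\|^2/2\le128R$.

Suppose there are more than $e^\Gamma$ points. Since $\Gamma\ge2(128R+\log2)$, Fano's inequality shows that every rule misidentifies $\theta$ with probability at least $1/2$. Every estimator then has worst-case risk at least $\frac12(\varepsilon/2)^2=2R$, a contradiction. A maximal separated subset gives the cover. ∎

The following is the bound of [8] without its logarithmic factors.

**Proposition 1.** *There is $C_1\ge2$ such that, for all $\theta\in K$ and $0<s\le\sqrt{n/R}$,*

$$\mathbb E\|\Pi_K(\theta+s\xi)-\theta\|^2\le C_1s\sqrt{nR}.$$

*Proof.* Define

$$Z_x(\rho)=\sup_{z\in K\cap B(x,\rho)}\langle\xi,z-x\rangle,\qquad W(\rho)=\sup_{x\in K}\mathbb EZ_x(\rho).$$

The variable $Z_x(\rho)$ is a $\rho$-Lipschitz function of $\xi$, so it is sub-Gaussian about its mean with variance proxy $\rho^2$.

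We first bound $W$. If $z_i$ are the centers given by Lemma 2, then

$$Z_x(4\varepsilon)\le\max_i\langle\xi,z_i-x\rangle+\max_iZ_{z_i}(\varepsilon).$$

Thus $W(4\varepsilon)\le W(\varepsilon)+5\varepsilon\sqrt{2\Gamma}$ for $\varepsilon\ge4\sqrt R$. Iterate until the radius is below $16\sqrt R$, and then use $W(\rho)\le\rho\sqrt n$. For every $\rho>0$ this gives

$$W(\rho)\le16\sqrt{nR}+2\rho\sqrt{2\Gamma}.$$

Now let $\hat\theta=\Pi_K(\theta+s\xi)$ and $\Delta=\|\hat\theta-\theta\|$. The projection inequality gives $\Delta^2\le s\langle\xi,\hat\theta-\theta\rangle$. If $\Delta\ge\rho$, convexity bounds the right side by $s\Delta Z_\theta(\rho)/\rho$. Hence $\Delta\le\max\{\rho,\,sZ_\theta(\rho)/\rho\}$, and

$$\mathbb E\Delta^2\le\rho^2+\frac{s^2\,(W(\rho)^2+\rho^2)}{\rho^2}\le\rho^2+Cs^2\Big(\frac{nR}{\rho^2}+R\Big).$$

Take $\rho^2=s\sqrt{nR}$ and note that $s^2R\le s\sqrt{nR}$. ∎

### 3.2 Trading calls for risk

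Proposition 1 improves as the noise decreases. By (1), an observation with less noise can be guessed, at a cost exponential in the squared distance from the current estimate to $\theta$. Algorithm 1 builds a list of candidates in this way and selects one using independent data.

> **Algorithm 1.** Input: $Y$, $R$ and a target $D\ge256\,\Gamma$.
>
> 1. Draw $\zeta\sim N(0,I)$ and put $Y'=Y+\zeta$, $Y''=Y-\zeta$.
> 2. Set $\mathcal L=\{\Pi_K(Y')\}$ and $d=8n$.
> 3. While $d>D$: put $s=d/(4C_1\sqrt{nR})$. For each $x$ in the list at the start of the round, add to $\mathcal L$ the projections of $\lceil4n\,e^{d/s^2}\rceil$ independent draws from $N(x,s^2I)$. Then halve $d$.
> 4. Choose a maximal $\sqrt D$-separated subset $\mathcal N\subseteq\mathcal L$, without using $Y''$.
> 5. Return the point of $\mathcal N$ nearest to $Y''$.

**Lemma 3.** *Let $D\ge256\,\Gamma$ and let $\mathcal N\subseteq K$ be finite, nonempty and $\sqrt D$-separated. The point $\hat z\in\mathcal N$ nearest to $\theta+\sqrt2\,\xi$ satisfies*

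$$\mathbb E\|\hat z-\theta\|^2\le C\big(\operatorname{dist}(\theta,\mathcal N)^2+D\big).$$

*Proof.* Let $z^*\in\mathcal N$ be nearest to $\theta$, at distance $\delta$. Consider $z\in\mathcal N$ with $u=\|z-z^*\|>4\delta$. It is selected only if

$$2\sqrt2\,\langle\xi,z-z^*\rangle\ge\|z-\theta\|^2-\delta^2\ge u^2-2u\delta\ge u^2/2 ,$$

which has probability at most $e^{-u^2/64}$. By $j$ applications of Lemma 2, at most $e^{j\Gamma}$ points of $\mathcal N$ lie within $4^j\sqrt D$ of $z^*$. Therefore

$$\mathbb E\|\hat z-z^*\|^2\le16\delta^2+D+\sum_{j\ge1}16^jD\,\exp\!\big(j\Gamma-16^{j-1}D/64\big).$$

The exponent is at most $-3j\Gamma$, so the sum is at most $D$. The triangle inequality finishes the proof. ∎

**Proposition 2.** *Algorithm 1 has risk at most $CD$ on $K$ and uses at most $\exp\big(CnR/D+C\log^2(en)\big)$ projections.*

*Proof.* We first count the projections. A round multiplies the size of the list by at most $6n\exp(16C_1^2nR/d)$. There are $O(\log(en))$ rounds, and their values of $1/d$ sum to at most $2/D$. This gives the stated count.

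We next bound the risk. The vectors $Y'$ and $Y''$ are independent, each with law $N(\theta,2I)$. Except with probability $e^{-n/2}$,

$$\|\Pi_K(Y')-\theta\|^2\le\|Y'-\theta\|^2\le8n .$$

Suppose that a round starts with some $x\in\mathcal L$ satisfying $\|x-\theta\|^2\le d$. As $d\le8n$ and $C_1\ge2$, we have $s\le\sqrt{n/R}$. By Proposition 1 and Markov's inequality, the set

$$E=\{w:\|\Pi_K(w)-\theta\|^2\le d/2\}$$

has probability at least $1/2$ under $N(\theta,s^2I)$. By (1), it has probability at least $\frac14e^{-d/s^2}$ under $N(x,s^2I)$. Thus one of the draws falls in $E$, except with probability $e^{-n}$.

It follows that the final list satisfies $\operatorname{dist}(\theta,\mathcal L)^2\le D$ outside an event of probability at most $Ce^{-n/2}$. On that event the distance is still at most $\|Y'-\theta\|$. Cauchy–Schwarz gives $\mathbb E\operatorname{dist}(\theta,\mathcal L)^2\le D+C$. Finally, $\operatorname{dist}(\theta,\mathcal N)\le\operatorname{dist}(\theta,\mathcal L)+\sqrt D$, and Lemma 3 applies conditionally on $\mathcal N$. ∎

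## 4 Planted Penalties

We now construct penalties whose Lovász balls lie close to a hidden plane and extend far along it. On most sets, these penalties depend only on cardinality. Throughout, $n\ge64$.

### 4.1 Construction

Call $v\in\{-1,1\}^n$ *admissible* if $|\langle v,\mathbf 1\rangle|\le n/2$. The sets $A=\{i:v_i=1\}$ and $B=V\setminus A$ then have sizes between $n/4$ and $3n/4$.

A *tolerance* is a nondecreasing function $\tau:[0,\infty)\to[0,\infty)$ such that $\tau(k)/k$ is nonincreasing for $k>0$. A set $S$ is *balanced* if $|\langle v,\mathbf 1_S\rangle|\le\tau(|S|)$.

**Definition 4.** Fix $r>0$, a tolerance $\tau$ and an admissible $v$. Let $M=\{1,4,16,\dots\}\cap[1,n/8]$. For $m\in M$, put $\beta_m=\lceil\tau(4m)/2\rceil$ and

$$G_m(S)=\min\Big\{2m,\ \min(|S\cap A|,\,m+\beta_m)+\min(|S\cap B|,\,m+\beta_m)\Big\}.$$

The *planted penalty* is

$$F_v(S)=\frac4r\sum_{m\in M}\frac{G_m(S)+G_m(V\setminus S)-2m}{\sqrt m}.$$

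The *null penalty* $F_0$ is given by the same formula with $G_m(S)$ replaced by $\min\{2m,|S|\}$. It does not depend on $v$.

**Proposition 3.** *Both $F_0$ and $F_v$ are penalties. Let $f_v$ be the Lovász extension of $F_v$, and let $L=\operatorname{span}(\mathbf 1_A,\mathbf 1_B)$. Then:*

*(i) every point of $K_{F_v}$ is within distance $r$ of $L$, and $R(K_{F_v})\le r^2+2$;*

*(ii) for $h>0$, we have $f_v(hv)\le\dfrac{16h}{r}\displaystyle\sum_{m\in M}\frac{\beta_m}{\sqrt m}$.*

*Proof.* Sums and truncations of increasing submodular functions are increasing and submodular. Hence $G_m$ is submodular, and so is $S\mapsto G_m(V\setminus S)$. Since $|A|,|B|\ge2m$, we have $G_m(V)=2m$, which gives $F_v(\emptyset)=0$. Symmetry holds by construction. The same argument applies to $F_0$.

We first prove (i). Fix $S$ and put

$$k_A=\min(|A\cap S|,|A\setminus S|),\qquad k_B=\min(|B\cap S|,|B\setminus S|).$$

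We have $G_m(S)\ge\min(|S\cap A|,m)+\min(|S\cap B|,m)$, and similarly for $V\setminus S$. The larger of $A\cap S$ and $A\setminus S$ has at least $m$ elements, and the same holds for $B$. Therefore

$$G_m(S)+G_m(V\setminus S)-2m\ \ge\ \min(k_A,m)+\min(k_B,m).$$

Now $k_A\le3n/8$ and $\max M>n/32$. So if $k_A\ge1$, some $m\in M$ satisfies $m\le k_A\le16m$, and for this $m$ we have $\min(k_A,m)/\sqrt m\ge\sqrt{k_A}/4$. Treating $B$ in the same way,

$$rF_v(S)\ \ge\ \sqrt{k_A}+\sqrt{k_B}\ \ge\ \operatorname{dist}(\mathbf 1_S,L).$$

The last inequality holds because changing $k_A+k_B$ entries makes $\mathbf 1_S$ constant on $A$ and on $B$.

Every vector can be written as

$$\theta=\theta_{\min}\mathbf 1+\int_{\theta_{\min}}^{\theta_{\max}}\mathbf 1_{\{\theta>u\}}\,du ,$$

and $\operatorname{dist}(\cdot,L)$ is a seminorm that vanishes at $\mathbf 1$. Hence $\operatorname{dist}(\theta,L)\le rf_v(\theta)$. On $K_{F_v}$, the estimator $\Pi_L(Y)$ thus has squared bias at most $r^2$ and variance $2$.

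For (ii), note that $f_v(hv)=2hF_v(A)$ and $G_m(A)+G_m(B)-2m\le2\beta_m$. ∎

**Lemma 4.** *If $S$ and $V\setminus S$ are balanced, then $F_v(S)=F_0(S)$.*

*Proof.* It suffices to show that $G_m(S)=\min\{2m,|S|\}$ for balanced $S$. Let $a=|S\cap A|$, $b=|S\cap B|$ and $k=a+b$. If equality fails, then

$$\min(a,m+\beta_m)+\min(b,m+\beta_m)<\min\{2m,k\}.$$

The comparison with $k$ shows that one of the counts, say $a$, exceeds $m+\beta_m$. The comparison with $2m$ then gives $b<m-\beta_m$. In particular $\tau(4m)\le2\beta_m<2m$. There are two cases.

1. If $k\le4m$, then $a-b>2\beta_m\ge\tau(4m)\ge\tau(k)$.
2. If $k>4m$, then $a-b=k-2b>k/2$, whereas $\tau(k)\le k\,\tau(4m)/(4m)<k/2$.

In both cases $S$ is not balanced. ∎

### 4.2 Complexity of estimation

The observation helps an estimator to search for unbalanced sets. We choose a tolerance that covers both this advantage and the fluctuations obtainable from $e^q$ attempts.

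**Proposition 4.** *Let $\log n\le q\le n$ and $0<h\le1/16$. Use the tolerance*

$$\tau(k)=\min\big\{k,\ \sqrt{10qk}+4h\,n^{1/4}k^{3/4}\big\},$$

*and suppose that, for a sufficiently large constant $C_2$,*

$$r\ \ge\ C_2h\big(\sqrt q\,\log(en/q)+h\sqrt n\big). \tag{3}$$

*Then $hv\in K_{F_v}$ for every admissible $v$. Moreover, every $e^q$-call estimator has risk at least $nh^2/8$ at $(F,\theta)=(F_v,hv)$ for some admissible $v$.*

*Proof.* We first check membership. We have

$$\frac{\beta_m}{\sqrt m}\le\frac1{\sqrt m}+\min\big\{2\sqrt m,\sqrt{10q}\big\}+6h\,(nm)^{1/4}.$$

Summed over $M$, the first and third terms are geometric series, bounded by $2$ and $Ch\sqrt n$. The second term contributes at most $4\sqrt q$ over $m\le q$, and at most $\sqrt{10q}\,\log(en/q)$ over $m>q$. Proposition 3(ii) and (3) give $f_v(hv)\le1$.

We next prove the risk bound. Draw $v$ uniformly from $\{-1,1\}^n$ and let $Y=hv+\xi$. Run the estimator on $Y$ with the *null* penalty, and call its output $\tilde\theta$.

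Form a family $\mathcal C$ consisting of the sets in its value calls, the sets supplied by Lemma 1 for its projection calls, and all their complements. Then $|\mathcal C|\le2n^2e^q\le2e^{3q}$. Let $\tilde v\in\{-1,1\}^n$ be the sign vector of $\tilde\theta$, with ties broken arbitrarily. Both $\mathcal C$ and $\tilde v$ are functions of $Y$ and the estimator's coins alone.

Consider the following four events.

1. *The vector $v$ is admissible.* By Chebyshev's inequality, this fails with probability at most $4/n$.

2. *We have $\sum_iY_i^4\le256n$.* As $\mathbb EY_i^4\le4$, this fails with probability at most $1/64$.

   Condition on such a $Y$ and on the coins. The $v_i$ are then independent, with means $\tanh(hY_i)$. Hölder's inequality gives, for every $S$,

   $$\sum_{i\in S}|\tanh(hY_i)|\le h\sum_{i\in S}|Y_i|\le4h\,n^{1/4}|S|^{3/4}. \tag{4}$$

3. *Every set in $\mathcal C$ is balanced.* By (4) and Hoeffding's inequality, a given set is unbalanced with conditional probability at most $2e^{-5q}$. So this event fails with conditional probability at most $4e^{-2q}\le4/n^2$.

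4. *We have $\langle\tilde v,v\rangle\le n/2$.* By (4) the conditional mean is at most $4hn\le n/4$, and the conditional variance is at most $n$. So this event fails with conditional probability at most $16/n$.

Since $n\ge64$, all four events hold with probability at least $1/2$.

When they hold, $F_v$ agrees with $F_0$ on $\mathcal C$ by Lemma 4. By Lemma 1 and induction over the calls, the run with $F_v$ receives the same answers and also returns $\tilde\theta$. Furthermore, $\tilde v$ and $v$ differ in at least $n/4$ coordinates, so $\|\tilde\theta-hv\|^2\ge nh^2/4$.

The risk averaged over $v$, with inadmissible vectors counted as zero, is therefore at least $nh^2/8$. Some admissible $v$ attains this value. ∎

Combining the two sections gives our main result.

**Proposition 5.** *For $n\ge64$, $3\le R\le n$ and $\log n\le q\le n$,*

$$c\,\min\Big\{\sqrt{nR},\ \frac{nR}{q\log^2(en/q)}\Big\}\ \le\ \mathcal R(n,R,e^q)\ \le\ C\,\min\Big\{\sqrt{nR},\ \frac{nR}{q}\Big\}.$$

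*Proof.* For the lower bound, let $r=\sqrt{R/3}$, so that $R(K_{F_v})\le R$. Choose $h$ so that $nh^2$ is $\kappa$ times the minimum on the left. Then

$$h^2\le\kappa,\qquad h\sqrt q\,\log(en/q)\le\sqrt{\kappa R},\qquad h^2\sqrt n\le\kappa\sqrt R .$$

For a small universal $\kappa$, Proposition 4 applies and gives the claim.

For the upper bound, fix a large constant $C_3$. If $q\le C_3\sqrt{nR}$, use least squares and Proposition 1 with $s=1$. Otherwise run Algorithm 1 with $D=C_3nR/q$, which is at least $256\,\Gamma$. Since $q>C_3\sqrt n$, both terms in the exponent of Proposition 2 are at most $q/2$ when $C_3$ is large enough. ∎

**Corollary 1.** *If $n$ is large, $3\le R\le n$ and $1\le Q\le\exp\big(\sqrt{nR}/\log^2(en)\big)$, then*

$$\mathcal R(n,R,Q)=\Theta(\sqrt{nR}),$$

*and least squares attains this rate with one call.*

*Proof.* Apply the lower bound of Proposition 5 with $q=\sqrt{nR}/\log^2(en)$. The upper bound is Proposition 1. ∎

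The gap can also be expressed as a sample size.

**Corollary 2.** *For every $\varepsilon>0$ and every large $n$, there is a family of penalties with the following properties, when the data are independent observations from $N(\theta,I)$.*

*(i) For each penalty $F$ in the family, $\lceil3/\varepsilon\rceil$ observations suffice for risk $\varepsilon$ on $K_F$.*

*(ii) An $e^{cn}$-call estimator with risk at most $\varepsilon$ on the whole family needs at least $cn/\varepsilon$ observations.*

*Proof.* Take $q=\gamma n$ and $r=h\sqrt n/8$. Condition (3) holds if $\gamma$ and $h$ are small constants. Put $\sigma^2=16\varepsilon/(nh^2)$ and consider the penalties $F_v/\sigma$.

Each of their Lovász balls is within squared distance $\sigma^2r^2=\varepsilon/4$ of a plane. Projecting the mean of $N$ observations onto that plane has risk at most $\varepsilon/4+2/N$. This proves (i).

By Proposition 4 and scaling, every $e^q$-call estimator has worst-case risk at least $2\varepsilon$ when given one observation of variance $\sigma^2$. Any $N\le1/\sigma^2$ observations of unit variance can be simulated from it: add noise to obtain their mean, and draw the residuals independently. This proves (ii). ∎

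## 5 Explicit Penalties

An oracle lower bound leaves open the possibility of exploiting the program that evaluates $F$. In this section the estimator receives that program, as a Boolean circuit with rational output.

We assume the randomized exponential time hypothesis [20]: for some $\delta>0$, no bounded-error randomized algorithm decides 3-SAT on $t$ variables in time $2^{\delta t}$. As in [17], the hidden vector will encode a satisfying assignment.

### 5.1 A code that detects unbalanced sets

Let $t$ be large, let $n=t^3$, and let $P$ be a prime with $t^2<P\le2t^2$. Draw a $P\times t$ matrix $H$ of independent uniform signs, with rows $H_\alpha$ indexed by $\alpha\in\mathbb F_P$. For $z\in\{0,1\}^t$ define

$$p_z(X)=\sum_{j=1}^tz_jX^{j-1},\qquad v(z)=\big(H_{p_z(1)},\dots,H_{p_z(t^2)}\big)\in\{-1,1\}^n .$$

We decode this concatenated code by passing weights to the outer decoder, as in [21]. We need two published facts.

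- **Weighted curve fitting [22].** Given nonnegative integer weights $W_{i\alpha}$ on points $(i,\alpha)\in\mathbb F_P^2$, one can list all polynomials $p$ of degree at most $t$ that satisfy $\sum_iW_{i,p(i)}>\big(t\sum_{i,\alpha}W_{i\alpha}^2\big)^{1/2}$. The time is polynomial in $t$, $P$ and the total weight.
- **Random sign matrices [23, Theorem 4.4.5].** A $j\times t$ matrix of independent uniform signs has operator norm at most $C(\sqrt j+\sqrt t+u)$ with probability at least $1-2e^{-u^2}$.

**Lemma 5.** *There are an integer $U=O(t^2\log t)$ and a polynomial-time decoder with the following property. With probability at least $1/2$ over $H$, for every $w\in\{-1,0,1\}^n$ the decoder lists all $z$ such that $|\langle w,v(z)\rangle|>\sqrt U\,\|w\|$.*

*Proof.* Apply the norm bound with $u^2=3j\log P$ to each of the at most $P^j$ sets of $j$ rows, for every $j\ge1$. With probability at least $1/2$, all $J\subseteq\mathbb F_P$ and all $x\in\mathbb R^t$ satisfy

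$$\sum_{\alpha\in J}\langle H_\alpha,x\rangle^2\le C_4\,(t+|J|\log t)\,\|x\|^2 . \tag{5}$$

Put $\mu=\sqrt{2C_4\log t}$, and split $w$ into $t^2$ blocks $w_i$ of length $t$. Let

$$J_i=\{\alpha:\langle H_\alpha,w_i\rangle>\mu\|w_i\|\}.$$

Set $W_{i\alpha}=\langle H_\alpha,w_i\rangle$ for $\alpha\in J_i$, and $W_{i\alpha}=0$ otherwise. These weights are integers in $[0,t]$.

By the definition of $J_i$, we have $C_4|J_i|\,\|w_i\|^2\log t\le\frac12\sum_\alpha W_{i\alpha}^2$. Substituting into (5) gives $\sum_\alpha W_{i\alpha}^2\le2C_4t\|w_i\|^2$, and hence

$$\Big(t\sum_{i,\alpha}W_{i\alpha}^2\Big)^{1/2}\le\mu t\|w\| .$$

On the other hand,

$$\sum_iW_{i,p_z(i)}\ \ge\ \langle w,v(z)\rangle-\mu\sum_i\|w_i\|\ \ge\ \langle w,v(z)\rangle-\mu t\|w\| .$$

Weighted curve fitting therefore finds every $z$ with $\langle w,v(z)\rangle>2\mu t\|w\|$. Run it for both $w$ and $-w$, and take $U=\lceil4\mu^2t^2\rceil$. ∎

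### 5.2 Hardness of estimation

As usual, a polynomial-time estimator reads polynomially many bits of $Y$.

**Proposition 6.** *Assume the randomized exponential time hypothesis. There is $c>0$ such that no randomized polynomial-time algorithm has the following property for all large $n$: given $Y$ and a circuit computing a penalty $F$ with $R(K_F)\le3$, its risk on $K_F$ is at most $c\,n^{1/3}/\log^3n$.*

*Proof.* Suppose that such an algorithm exists, and let a satisfiable 3-CNF formula on $t$ variables be given. By the isolation lemma of Valiant and Vazirani [24], adding random parity constraints produces, with probability $\Omega(1/t)$, a predicate $\varphi$ on the same variables with exactly one solution $z^*$. Draw $H$. For the analysis, assume that isolation succeeds and that the conclusion of Lemma 5 holds. Put $v=v(z^*)$.

Run the decoder on $w=\mathbf 1$, and stop if it finds $z^*$. Otherwise $|\langle v,\mathbf 1\rangle|\le\sqrt{Un}<n/2$ for large $t$, so $v$ is admissible.

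*The circuit.* Use Definition 4 with $r=1$ and $\tau(k)=\sqrt{Uk}$. On input $S$, the circuit decodes $\mathbf 1_S$ and $\mathbf 1_{V\setminus S}$ and tests every listed assignment against $\varphi$. If it finds a solution, it encodes that solution and evaluates $F_v(S)$ from the definition. Otherwise it returns $F_0(S)$.

In the second case $S$ and $V\setminus S$ are balanced, so $F_0(S)=F_v(S)$ by Lemma 4. The circuit thus computes $F_v$ on every input. Its values are dyadic rationals, and it is constructed in polynomial time without knowledge of $z^*$.

*The signal.* By Proposition 3(i), $R(K_{F_v})\le3$. Also,

$$\sum_{m\in M}\frac{\beta_m}{\sqrt m}\le|M|\sqrt U+2\le Ct\log^{3/2}t .$$

By Proposition 3(ii), $hv\in K_{F_v}$ for $h=c_1/(t\log^{3/2}t)$, where $c_1$ is a small constant. Put

$$D=\|hv\|^2=c_1^2\,t/\log^3t .$$

If $c\le c_1^2$, the assumed risk is at most $D/8$. So for $Y\sim N(hv,I)$, the squared error is at most $D/4$ with probability at least $1/2$. In that event the sign vector $\tilde v$ of the output has at most $n/4$ wrong entries. Then $\langle\tilde v,v\rangle\ge n/2>\sqrt U\,\|\tilde v\|$, and decoding $\tilde v$ reveals $z^*$.

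*The data.* We cannot sample from $N(hv,I)$, because $v$ is unknown. We give the estimator $Y\sim N(0,I)$ instead. By (1), decoding its output still reveals $z^*$ with probability at least $\frac14e^{-D}$. The bits of $Y$ that it reads can be sampled in polynomial time to within total variation $2^{-n}$, which is negligible compared with $e^{-D}$.

One trial of the whole procedure takes polynomial time, since we may halt the estimator at its time bound. It finds a satisfying assignment with probability $\Omega(e^{-D}/t)$. We repeat it $O(te^D)=2^{o(t)}$ times and verify every assignment found. This decides 3-SAT with one-sided error in time $2^{o(t)}$, contrary to the hypothesis. ∎

## 6 Discussion & Conclusion

We have shown that an efficient projection does not lead to efficient minimax estimation, even for Lovász balls. With polynomially many oracle calls, the optimal worst-case risk is the geometric mean of the minimax risk and the dimension. Least squares attains it, and nothing improves on it by more than a constant before the number of calls reaches $\exp(\sqrt{nR}/\log^2(en))$. When $R=o(n)$, Proposition 5 shows that a risk of $O(R)$ requires $e^{\Omega(n)}$ calls.

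These are worst-case statements over penalties with a given minimax risk, and a particular penalty may admit a better efficient estimator. The polynomial gap is also absent for the structured sparsity norms $\theta\mapsto f(|\theta|)$ built from increasing submodular functions [3]. Their balls $K$ contain the box $\prod_i[-|\theta_i|,|\theta_i|]$ whenever they contain $\theta$. By [25] and [26], coordinatewise thresholding then has risk $O((1+R(K))\log n)$ without any call.

Two gaps remain. Beyond the range of Corollary 1, the bounds of Proposition 5 differ by a factor of up to $\log^2(en/q)$. For explicit circuits with bounded minimax risk, the exponent of the best polynomial-time risk lies between $1/3$ and $1/2$. The loss in that case comes from the threshold $U$ of Lemma 5, so a code with a smaller threshold would raise the lower bound.
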